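# Triplet Constraints Close Two Thirds of the Gap for Models Two Deletions from Balanced

Claude

*Autonomous unpublished manuscript*

**Abstract**

For binary pairwise models, the LP relaxation on the triplet polytope, LP+TRI, is known to be tight if deleting one variable removes all frustrated cycles. With two such variables it can fail, and we determine exactly how badly. We prove that LP+TRI always closes at least two thirds of the gap left by the standard relaxation LP+LOC, whatever the size of the model and its potentials. The constant is best possible: the smallest model on which LP+TRI fails is also the worst. The proof is an explicit rounding scheme. A decomposition theorem for inexact relaxations extends the bound, with no loss, to models in which every block has its own two special variables. We derive consequences for stable set polytopes and for higher levels of the Sherali-Adams hierarchy.

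## 1 INTRODUCTION

Finding a most likely (MAP) configuration of a graphical model is often attempted by linear programming. The usual relaxation, LP+LOC, asks only that the marginals on each edge be consistent. The stronger relaxation LP+TRI also asks for consistency on triplets, which can help greatly in practice (Sontag et al., 2008). Writing $v_{\mathrm{MAP}}$ for the best score, the optimal values satisfy $v_{\mathrm{MAP}}\le v_{\mathrm{TRI}}\le v_{\mathrm{LOC}}$.

Weller, Rowland and Sontag (2016) proved that $v_{\mathrm{TRI}}=v_{\mathrm{MAP}}$ if every block of the model is *almost balanced*, meaning that one special variable meets all of its frustrated cycles. Their minimal example outside this class is the frustrated complete graph on four variables, which needs two special variables. For suitable potentials on that graph, LP+TRI leaves one third of the gap of LP+LOC. We ask whether a larger model with two special variables can be worse, and prove that it cannot. If every block becomes balanced after deleting two variables, then

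$$v_{\mathrm{TRI}}-v_{\mathrm{MAP}}\;\le\;\tfrac13\,(v_{\mathrm{LOC}}-v_{\mathrm{MAP}}).\tag{1}$$

Such models can be solved exactly by conditioning. The content of (1) is a guarantee on the general-purpose relaxation, which is not told where the special variables are.

After preliminaries in §2, we show in §3 how bounds like (1) follow from rounding, and that the singleton marginals of a rounding can be prescribed. In §4 we prove (1) for two special variables. In §5 we extend it to blocks and give applications. One case check is deferred to the Appendix.

The closest earlier results concern exact tightness. Weller (2016), building on Guenin (2001), characterized tightness of LP+TRI by a forbidden signed minor. Rowland et al. (2017) strengthened the almost balanced result and studied higher levels. When tightness fails, multicut rounding gives logarithmic factors for related problems (Klein et al., 1997), but we know of no sharp constant for the present class. Our approach of cutting one low-dimensional space that serves for all instances follows work on three-terminal cut problems (Karger et al., 2004; Bérczi et al., 2020). Measuring gaps from the LP+LOC bound corresponds to the *defect* used by Lovász and Schrijver (1991).

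## 2 PRELIMINARIES

A binary pairwise model on a graph $(\mathcal V,\mathcal E)$ has score

$$f(x)=\sum_{i\in\mathcal V}\theta_ix_i+\sum_{(i,j)\in\mathcal E}W_{ij}x_ix_j,\qquad x\in\{0,1\}^{\mathcal V},$$

where all $W_{ij}\ne0$. Replacing $x_i$ by $q_i$ and $x_ix_j$ by $q_{ij}$ gives a linear function $w\cdot q$. The vector $q$ assigns a pseudo-probability $q(\omega)$, affine in $q$, to each state $\omega$ of each variable and each edge. The polytope LOC is defined by requiring all of these to be nonnegative.

A point of the Sherali-Adams (1990) polytope $\mathcal L_r$ comes with consistent distributions on all sets of at most $r$ variables. We denote these distributions by $q$ as well. We write TRI for $\mathcal L_3$, and $v_r$ for the optimum over $\mathcal L_r$.

### 2.1 Balance, Violations and Roundings

An edge is *attractive* if $W_{ij}>0$ and *repulsive* otherwise. A cycle is *frustrated* if it has an odd number of repulsive edges, and a model with no such cycle is *balanced*. A balanced model can be made attractive by flipping some variables (Harary, 1953). We call a model *$k$-almost balanced* if deleting at most $k$ variables makes it balanced. A *block* is a maximal 2-connected subgraph, a bridge or an isolated vertex.

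The *violations* of an edge are the two states that it discourages: $01$ and $10$ if it is attractive, $00$ and $11$ if it is repulsive. A *literal* is a variable or its complement. For every edge, we can choose literals $u,v$ of its ends so that the violations are

$$[u,v]:=\{u=1,\,v=0\}\qquad\text{and}\qquad[v,u].$$

For $K\ge1$, a *$K$-rounding* of $q\in\mathrm{LOC}$ is a probability distribution $\mu$ on $\{0,1\}^{\mathcal V}$ such that $\mu(\omega)\le Kq(\omega)$ for every violation $\omega$. This notion depends on the potentials only through the signs of the edges. Comparing relaxations by such a scaling is a standard device (Goemans, 1995).

## 3 RESULTS FOR LOCAL POLYTOPE

The two Lemmas in this Section hold for every model. The first uses the persistency idea of Nemhauser and Trotter (1975).

**Lemma 1.** *If $q\in\mathrm{LOC}$ has a $K$-rounding, then*
$$w\cdot q-v_{\mathrm{MAP}}\le(1-1/K)(v_{\mathrm{LOC}}-v_{\mathrm{MAP}}).$$

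*Proof.* LP+LOC has an optimum $q^*$ with all $q_i^*\in\{0,\frac12,1\}$ (Padberg, 1989). By LP duality, there are $\lambda_\omega\ge0$, indexed by the states of variables and edges, such that

$$v_{\mathrm{LOC}}-w\cdot z=\sum_\omega\lambda_\omega z(\omega)\quad\text{for all }z,$$

and $\lambda_\omega=0$ whenever $q^*(\omega)>0$.

Draw $X$ from the rounding. Set $X_i'=q_i^*$ if $q_i^*$ is an integer, and $X_i'=X_i$ otherwise. A state taken by $X'$ can have $q^*(\omega)=0$ only if it belongs to an edge with both ends at $\frac12$. On such an edge, optimality makes $q^*$ put mass $\frac12$ on each state that is not a violation. Hence $\omega$ is a violation, and it is also taken by $X$. Therefore

$$v_{\mathrm{LOC}}-v_{\mathrm{MAP}}\le v_{\mathrm{LOC}}-\mathbb Ef(X')\le K\sum_\omega\lambda_\omega q(\omega)=K(v_{\mathrm{LOC}}-w\cdot q),$$

which rearranges to the claim. $\square$

The second Lemma will let us paste roundings together. Let $\mathrm{clip}(r)$ be the point of $[0,1]$ nearest to $r$.

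**Lemma 2.** *If $q\in\mathrm{LOC}$ has a $K$-rounding, then it has one with*
$$\mu(X_i=1)=\mathrm{clip}\big(\tfrac12+K(q_i-\tfrac12)\big)\quad\text{for all }i.$$

*Proof.* For a $K$-rounding $\mu$ and a literal $u$, put
$$z_u=\tfrac12+K\big(q(u=1)-\tfrac12\big)-\mu(u=1).$$
Complementary literals have opposite values of $z$. By compactness, choose $\mu$ to minimize $\sum_u|z_u|$.

Call $Kq(\omega)-\mu(\omega)\ge0$ the slack of a violation $\omega$. The slack of $[u,v]$ minus the slack of $[v,u]$ equals $z_u-z_v$. So the slack of $[u,v]$ is at least $(z_u-z_v)_+$.

We now perturb $\mu$. Let $M=\max(1,\max_u|z_u|)$. Draw $X\sim\mu$ and, independently, $r$ uniformly from $(0,M)$. Make every literal with $z_u>r$ true, and leave the remaining variables unchanged.

Let $g_u=\mathbf 1[z_u>r]-\mathbf 1[z_u<-r]$. This is nondecreasing in $z_u$ and has mean $z_u/M$. A new violation $[u,v]$ requires $g_u>g_v$, which has probability at most $(z_u-z_v)_+/M$. So the perturbed distribution is again a $K$-rounding.

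Each positive $z_u$ is multiplied by $1-\mu(u=0)/M\in[0,1]$, and zero values stay zero. By minimality, $z_u>0$ therefore implies $\mu(u=1)=1$. Applying this to both literals of each variable gives the claim. $\square$

## 4 RESULTS FOR TRIPLET POLYTOPE

Our main result is the following.

**Theorem 3.** *Every 2-almost balanced model satisfies* (1).

By Lemma 1, it suffices to prove a rounding statement.

**Theorem 4.** *For a 2-almost balanced model, every $q\in\mathrm{TRI}$ has a $\frac32$-rounding.*

Let $s,t$ be the special variables, with complements $\bar s,\bar t$. After flipping, we may assume that all edges not incident to $s$ or $t$ are attractive. Call the other variables, together with the four literals $s,t,\bar s,\bar t$, *nodes*. Every violation can then be written $[u,v]$ for nodes $u,v$.

A set of nodes is *consistent* if it contains exactly one of $s,\bar s$ and exactly one of $t,\bar t$. Consistent sets correspond to configurations. A set *cuts* $[u,v]$ if it contains $u$ but not $v$. For a consistent set, this says that the violation occurs.

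Let $\alpha,\beta,\gamma,\delta$ be the probabilities under $q$ of $(s,t)=11,\,01,\,10,\,00$ respectively. By renaming the four literals, we may assume

$$\alpha\le\beta\le\gamma,\qquad\alpha\le\delta.$$

**Nodes as points.** To each node $v$, assign the point

$$h_v=\big(q(v{=}1,s{=}1),\ q(v{=}1,s{=}0),\ q(v{=}1,t{=}1),\ q(v{=}1,t{=}0)\big).$$

It lies in the space $H=\{(A,B,C,D)\in\mathbb R^4:A+B=C+D\}$. Write $m=A+B$, so that $m(h_v)=q(v=1)$. The four literals are at

$$\begin{aligned}h_s&=(\alpha+\gamma,\,0,\,\alpha,\,\gamma),&h_t&=(\alpha,\,\beta,\,\alpha+\beta,\,0),\\ h_{\bar s}&=(0,\,\beta+\delta,\,\beta,\,\delta),&h_{\bar t}&=(\gamma,\,\delta,\,0,\,\gamma+\delta).\end{aligned}$$

A function on $H$ is *monotone* if it is nondecreasing in the coordinatewise order. The key step is to split $6m$ into four monotone functions, one for each state of $(s,t)$.

**Lemma 5.** *There are monotone functions $\varphi_{11},\varphi_{00},\varphi_{01},\varphi_{10}$ on $H$ that sum to $6m$ and take the following values.*

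| | $h_s$ | $h_t$ | $h_{\bar s}$ | $h_{\bar t}$ |
|---|---|---|---|---|
| $\varphi_{11}$ | $4\alpha+\gamma$ | $4\alpha+\beta$ | $\beta$ | $\gamma$ |
| $\varphi_{00}$ | $\gamma$ | $\beta$ | $4\delta+\beta$ | $4\delta+\gamma$ |
| $\varphi_{01}$ | $\alpha$ | $4\beta+\alpha$ | $4\beta+\delta$ | $\delta$ |
| $\varphi_{10}$ | $4\gamma+\alpha$ | $\alpha$ | $\delta$ | $4\gamma+\delta$ |

*Proof.* We first obtain the values, then the sum, and finally monotonicity.

*Values.* With med denoting the median of three numbers, define

$$\begin{aligned}\psi(\xi,\eta;p,a,b)={}&2(\xi+\eta)-\mathrm{med}(\xi,\eta,p)-\mathrm{med}(\xi-a,\eta-b,0)\\&+\min(\xi,p)-\min(\xi,a)+\min(\eta,p)-\min(\eta,b).\end{aligned}\tag{2}$$

For $p,a,b\ge0$, its values at $(p+a,p)$, $(p,p+b)$, $(a,0)$, $(0,b)$ are $4p+a$, $4p+b$, $a$, $b$ respectively. Hence the functions

$$\begin{aligned}\psi_{11}&=\psi(A,C;\alpha,\gamma,\beta),&\psi_{00}&=\psi(B,D;\delta,\beta,\gamma),\\ \psi_{01}&=\psi(B,C;\beta,\delta,\alpha),&\psi_{10}&=\psi(A,D;\gamma,\alpha,\delta)\end{aligned}$$

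take the values in the table.

*Sum.* For $z\in H$ with sorted coordinates $z_1\le z_2\le z_3\le z_4$, let

$$R(z)=\max(z_1,0)+\min(z_4,0).$$

Since $A+B=C+D$, the pairs $\{A,B\}$ and $\{C,D\}$ are $\{z_1,z_4\}$ and $\{z_2,z_3\}$ in some order. Also $\mathrm{med}(\xi,\eta,0)=\max(\xi,0)+\min(\eta,0)$ for $\xi\le\eta$. It follows that, for $z=(A,B,C,D)$,

$$\sum_{\xi\in\{A,B\}}\ \sum_{\eta\in\{C,D\}}\mathrm{med}(\xi,\eta,0)=m(z)+2R(z).\tag{3}$$

Put $o=(\alpha,\delta,\alpha,\delta)$, $o'=(\gamma,\beta,\beta,\gamma)$ and

$$\rho(h)=R(h-o)+R(h-o').$$

In the sum of the four $\psi_{ij}$, the linear terms give $8m$ and the minima cancel. The eight medians add up to $\alpha+\beta+\gamma+\delta=1$ plus the left side of (3) evaluated at $h-o$ and at $h-o'$. As $m(o)+m(o')=1$, we obtain

$$\psi_{11}+\psi_{00}+\psi_{01}+\psi_{10}=6m-2\rho.$$

The function $\rho$ is monotone. It vanishes at the four literals, because there each of $h-o$ and $h-o'$ has both a nonnegative and a nonpositive coordinate.

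*Monotonicity.* The functions $\psi_{11}$ and $\psi_{00}$ need not be monotone, so we correct them. Put

$$\sigma=A-D=C-B,\qquad\tau=A-C=D-B,$$

$$J=\big(\min\{\beta-C,\ \delta-B,\ \tau,\ -\sigma,\ \sigma+\delta-\alpha\}\big)_+,\qquad J_0=\big(\min\{J,\ \gamma-A,\ \gamma-\beta\}\big)_+,$$

and define

$$\begin{aligned}\varphi_{11}&=\psi_{11}+\rho-J_0,&\varphi_{00}&=\psi_{00}+\rho,\\ \varphi_{01}&=\psi_{01}+J,&\varphi_{10}&=\psi_{10}-J+J_0.\end{aligned}\tag{4}$$

These functions sum to $6m$. At the four literals, $\sigma$ equals $\alpha$ or $-\delta$, so $J=J_0=0$ and the table still holds. Monotonicity is verified in Appendix §7. $\square$

*Proof of Theorem 4.* We construct the rounding from the level sets $\{v:\varphi_{ij}(h_v)>r\}$, with Lebesgue measure on the threshold $r$.

First we bound how often a violation $[u,v]$ is cut. Using the distributions on $\{u,v,s\}$ and $\{u,v,t\}$, define

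$$z=\big(q(u{=}v{=}1,s{=}1),\ q(u{=}v{=}1,s{=}0),\ q(u{=}v{=}1,t{=}1),\ q(u{=}v{=}1,t{=}0)\big).$$

The two distributions agree on $\{u,v\}$, so $z\in H$. Clearly $z\le h_u$ and $z\le h_v$. By Lemma 5, the total measure of the level sets that cut $[u,v]$ is

$$\sum_{ij}\big(\varphi_{ij}(h_u)-\varphi_{ij}(h_v)\big)_+\le\sum_{ij}\big(\varphi_{ij}(h_u)-\varphi_{ij}(z)\big)=6\,q([u,v]).\tag{5}$$

Next we extract consistent sets. Let $\varepsilon=\gamma-\beta$ and $\ell=\min(4\alpha,\varepsilon)$. Note that $\ell\le\min(4\delta,\varepsilon)$. After subtracting $\beta$, the values of $\varphi_{11}$ and $\varphi_{00}$ at $(s,t,\bar s,\bar t)$ are

$$(4\alpha+\varepsilon,\ 4\alpha,\ 0,\ \varepsilon)\qquad\text{and}\qquad(\varepsilon,\ 0,\ 4\delta,\ 4\delta+\varepsilon).$$

For each function we use three disjoint ranges of thresholds.

- **Middle.** Thresholds between $4\alpha$ and $\varepsilon$ for the first function, and between $4\delta$ and $\varepsilon$ for the second, give consistent sets. Their measure is $|4\alpha-\varepsilon|+|4\delta-\varepsilon|$.
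- **Top.** For $r\in(0,\ell)$, take the thresholds $4\alpha+\varepsilon-r$ and $4\delta+\varepsilon-r$. Of the four literals, the first level set contains only $s$ and the second only $\bar t$. Their union is consistent. These unions have measure $\ell$.
- **Bottom.** For $r\in(0,\ell)$, take the threshold $r$ for both functions. Of the four literals, the first level set omits only $\bar s$ and the second only $t$. Their intersection is consistent. These intersections have measure $\ell$.

This gives consistent sets of total measure

$$|4\alpha-\varepsilon|+2\ell+|4\delta-\varepsilon|=4\alpha+\varepsilon+|4\delta-\varepsilon|\ge4(\alpha+\delta).$$

The same argument applies to $\varphi_{01}$ and $\varphi_{10}$. Subtract $\alpha$, exchange $s$ with $\bar s$, take $\varepsilon=\delta-\alpha$, and use $\beta\le\gamma$ in place of $\alpha\le\delta$. This gives consistent sets of measure at least $4(\beta+\gamma)$.

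The total measure is therefore at least 4. If a union or intersection of two sets cuts $[u,v]$, then one of the two sets does. So by (5), our consistent sets cut $[u,v]$ with measure at most $6\,q([u,v])$. Normalizing gives a $\frac32$-rounding. This proves Theorems 4 and 3. $\square$

### 4.1 Remarks

**The constant is sharp.** On $n\ge3$ variables, consider

$$f(x)=\sum_ix_i-\sum_{i<j}x_ix_j.\tag{6}$$

Here $v_{\mathrm{MAP}}=1$. The point $q_i=\frac12$, $q_{ij}=0$ has value $n/2$. It is optimal on LOC, as we see by summing the valid inequalities $q_{ij}\ge(q_i+q_j-1)/(n-1)$. The point $q_i=\frac13$, $q_{ij}=0$ lies in TRI and has value $n/3$.

For $n=4$ the model is 2-almost balanced, and (1) holds with equality. For $n=5$, at least $\frac49$ of the gap remains, so (1) fails with three special variables.

**Few triplets are needed.** The proof uses only the pair $\{s,t\}$ and the triplets formed by an edge together with $s$ or $t$. Thus Theorems 3 and 4 hold for a relaxation with at most $2|\mathcal E|$ triplets.

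**Linear functions give less.** The functions $A+C$, $B+D$, $B+C$, $A+D$ sum to $4m$, and take the values in Lemma 5 with 4 replaced by 2. They yield only a 2-rounding, which shows that half of the gap is closed.

## 5 MODEL DECOMPOSITION RESULTS

Weller, Rowland and Sontag (2016, §5) showed that tightness survives pasting models together at a variable. For an inexact relaxation one might expect further losses, since each block could round the shared variable differently. Lemma 2 prevents this.

**Theorem 6.** *Let $q\in\mathrm{LOC}$. If the restriction of $q$ to each block has a $K$-rounding, then $q$ has a $K$-rounding.*

*Proof.* Choose the rounding of each block as in Lemma 2. The marginal of a cut vertex $i$ then depends only on $q_i$, so it is the same in all blocks containing $i$. Traverse the block forest, sampling each block conditionally on the one variable, if any, that it shares with earlier blocks. Every block receives its chosen distribution, and every edge lies in a block. $\square$

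Combining Theorems 4 and 6 with Lemma 1 gives the result announced in §1.

**Corollary 7.** *If every block of a model is 2-almost balanced, then* (1) *holds.*

### 5.1 Application to Stable Sets

**Corollary 8.** *Suppose that every block of a graph $G$ can be made bipartite by deleting at most two vertices. Let $x\in[0,1]^{\mathcal V}$ satisfy $x_i+x_j\le1$ on every edge, and $\sum_{i\in O}x_i\le(|O|-1)/2$ on every odd cycle $O$. Then the vector with entries $\mathrm{clip}(\frac32x_i-\frac14)$ lies in the stable set polytope of $G$. In particular, if $G$ has odd girth $g$, its fractional chromatic number is at most $4g/(2g-3)$.*

*Proof.* We may discard isolated vertices. Lovász and Schrijver (1991, §2) showed that such an $x$ is the diagonal of a symmetric matrix $(q_{ij})$ with the following property. For each $s$, the vectors $(q_{is})_i$ and $(x_i-q_{is})_i$ are nonnegative, and satisfy the edge inequalities with right sides $x_s$ and $1-x_s$ respectively.

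This gives $q_{ij}=0$ on edges, and consistent distributions on all triplets that contain an edge. By §4.1, these are all that Theorem 4 needs. Declare every edge repulsive, and apply Theorems 4 and 6 and Lemma 2. The resulting distribution has the stated marginals. It is supported on stable sets, because each violation $11$ has pseudo-probability zero.

For the last claim, take $x_i=(g-1)/(2g)$. Every vertex is then covered with probability $(2g-3)/(4g)$. $\square$

### 5.2 Application to Higher Levels

For a $k$-almost balanced model, conditioning on the special variables shows that LP+$\mathcal L_{k+2}$ is tight. We bound the loss from stopping one level earlier.

**Theorem 9.** *If every block is $k$-almost balanced, where $k\ge2$, then*
$$v_{k+1}-v_{\mathrm{MAP}}\le\min\big(\tfrac13,\tfrac2k\big)\,(v_{\mathrm{LOC}}-v_{\mathrm{MAP}}).$$

*Proof.* By Theorem 6 and Lemma 1, it suffices to round $q\in\mathcal L_{k+1}$ on a single block. A block with at most $k+1$ variables has a 1-rounding. Otherwise, let $S$ be a set of exactly $k$ special variables, and flip so that the rest of the block is attractive.

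For the bound $\frac13$, sample $k-2$ of the special variables from $q$ and condition on them. This leaves a point $q'$ of TRI on a 2-almost balanced model. Round it by Theorem 4 and Lemma 2. Every remaining literal $u$ is then true with probability at most $\frac32q'(u=1)$, which bounds the violations on edges to the sampled variables. Averaging over the sample gives a $\frac32$-rounding.

For the bound $\frac2k$, we may assume $k\ge3$. Sample $x_S$ from $q$. For each variable $v$ outside $S$, and each literal $v$ of $S$, put

$$\varphi(v)=\frac1k\sum_{i\in S}q(v=1\mid x_{S\setminus i}).$$

Literals made true by $x_S$ have $\varphi\ge1-\frac1k$, and those made false have $\varphi\le\frac1k$. So a uniform threshold in $(\frac1k,1-\frac1k)$ gives a configuration.

For a violation $[u,v]$, each set $(S\setminus i)\cup\{u,v\}$ has at most $k+1$ variables. Hence

$$(\varphi(u)-\varphi(v))_+\le\frac1k\sum_{i\in S}q([u,v]\mid x_{S\setminus i}).$$

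The right side has mean $q([u,v])$, so we have a $\frac{k}{k-2}$-rounding. $\square$

## 6 DISCUSSION

LP+TRI closes the whole gap of LP+LOC with one special variable per block. With two, we have shown that its worst case is exactly two thirds. The bound comes from a rounding that depends only on the edge signs and the pseudomarginals.

Three questions remain open. With three special variables, LP+TRI can leave $\frac49$ of the gap, and we do not know the worst case. For $k\ge3$, we do not claim that Theorem 9 is sharp: the model (6) with $n=k+2$ leaves a fraction at least $2/(k(k+1))$, and it would be interesting to know whether this clique is always extremal. Finally, LP+TRI is tight for treewidth two as well as for almost balanced models, which suggests asking whether (1) holds for treewidth three.

## APPENDIX

## 7 Monotonicity of the Functions in Lemma 5

Every nonnegative vector of $H$ is a nonnegative combination of the four directions below. If $m>0$, the coefficients may be taken to be $AC/m$, $BD/m$, $BC/m$, $AD/m$.

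| Direction | Coordinates raised by 1 | Change in $\sigma$ | Change in $\tau$ |
|---|---|---|---|
| $e_{11}$ | $A,C$ | $+1$ | $0$ |
| $e_{00}$ | $B,D$ | $-1$ | $0$ |
| $e_{01}$ | $B,C$ | $0$ | $-1$ |
| $e_{10}$ | $A,D$ | $0$ | $+1$ |

The functions (4) are continuous and piecewise linear. It therefore suffices to show that their slopes in these four directions are nonnegative outside finitely many hyperplanes. We ignore ties accordingly.

### 7.1 Slopes of $\psi$ and $\rho$

Differentiating (2) gives

$$\frac{\partial\psi}{\partial\xi}=\begin{cases}2\cdot\mathbf 1[\xi>a]&\text{if }\xi-\eta>\max(0,a-b),\\ 2\cdot\mathbf 1[\xi<p]&\text{if }\xi-\eta<\min(0,a-b),\\ 1&\text{if }0<\xi-\eta<a-b,\\ 1+2\cdot\mathbf 1[\xi<p]-2\cdot\mathbf 1[\xi<a]&\text{if }a-b<\xi-\eta<0.\end{cases}\tag{7}$$

The formula for $\eta$ is symmetric. So both partial derivatives are nonnegative unless $\xi-\eta$ lies between $0$ and $a-b$.

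For $\psi_{11}$ and $\psi_{00}$, this exceptional region is the *$\tau$-strip* $0<\tau<\gamma-\beta$. There,

$$\begin{aligned}\partial_A\psi_{11}&=1,&\partial_C\psi_{11}&=1-2\cdot\mathbf 1[\alpha<C<\beta],\\ \partial_D\psi_{00}&=1,&\partial_B\psi_{00}&\ge1-2\cdot\mathbf 1[\delta<B<\beta].\end{aligned}\tag{8}$$

For $\psi_{01}$ and $\psi_{10}$, it is the *$\sigma$-strip* $\alpha-\delta<\sigma<0$. There,

$$\begin{aligned}\partial_B\psi_{01}&=1,&\partial_C\psi_{01}&\ge1,\\ \partial_D\psi_{10}&=1,&\partial_A\psi_{10}&=1+2\cdot\mathbf 1[\alpha<A<\gamma].\end{aligned}\tag{9}$$

Thus $\psi_{01}$ and $\psi_{10}$ are monotone. The functions $\psi_{11}$ and $\psi_{00}$ can decrease only in direction $e_{01}$, and then with slope $-1$.

Recall that $\rho$ is monotone. It has slope at least 1 in the following cases.

- **(R1)** In direction $e_{01}$, if $B<\beta$, $C<\beta$ and $\tau<\gamma-\beta$. Here all coordinates of $h-o'$ are negative, and the largest is $B-\beta$ or $C-\beta$.
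- **(R2)** In direction $e_{01}$, if $B>\delta$, $C>\alpha$ and $\tau>0$. Here all coordinates of $h-o$ are positive, and the smallest is $B-\delta$ or $C-\alpha$.
- **(R3)** In direction $e_{00}$, if $B<\beta$, $D<\gamma$ and $\sigma<0$. Here all coordinates of $h-o'$ are negative, and the largest is $B-\beta$ or $D-\gamma$.

### 7.2 The Functions $\varphi_{01}$ and $\varphi_{10}$

Both $J$ and $J_0$ vanish outside the $\sigma$-strip, so we work inside it. All slopes of $J$ lie in $[-1,1]$. Its slope is nonnegative in direction $e_{10}$ and nonpositive in direction $e_{01}$.

By (9), $\psi_{01}$ has slope at least 1 in every direction except $e_{10}$, where its slope is zero. Hence $\varphi_{01}=\psi_{01}+J$ is monotone.

Next, $J-J_0=(J-g)_+$, where $g=(\gamma-\max(A,\beta))_+$. So the slope of $J-J_0$ is at most

- $0$ in direction $e_{01}$;
- $1$ in direction $e_{00}$;
- $1+\mathbf 1[\beta<A<\gamma]$ in directions $e_{11}$ and $e_{10}$.

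By (9) and $\alpha\le\beta$, the slope of $\psi_{10}$ is at least as large in each case. Hence $\varphi_{10}$ is monotone.

### 7.3 The Function $\varphi_{00}$

By (8), we need only consider direction $e_{01}$ in the $\tau$-strip with $\delta<B<\beta$. Since $\alpha\le\beta$, we have $C<\beta$ or $C>\alpha$. So (R1) or (R2) applies, and $\varphi_{00}=\psi_{00}+\rho$ is monotone.

### 7.4 The Function $\varphi_{11}$

Recall that $\varphi_{11}=\psi_{11}+\rho-J_0$. Where $J_0$ is positive, it is the least of

$$\beta-C,\quad\delta-B,\quad\tau,\quad-\sigma,\quad\sigma+\delta-\alpha,\quad\gamma-A,\quad\gamma-\beta.$$

**Direction $e_{10}$.** Here $J_0$ increases only if it equals $\tau$. Then $0<\tau<\gamma-\beta$, so $\psi_{11}$ has slope 1 by (8).

**Direction $e_{00}$.** Here $J_0$ increases only if it equals $-\sigma$. Then $\sigma<0$. Also $-\sigma<\beta-C$ gives $B<\beta$, and $-\sigma<\gamma-A$ gives $D<\gamma$. So (R3) applies.

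**Direction $e_{11}$.** Here $J_0$ increases only if it equals $\sigma+\delta-\alpha$. Then $\sigma+\delta-\alpha<\delta-B$ gives $C<\alpha$, and $\tau>0$ gives $C<A$. By (7), $\partial_C\psi_{11}\ge1$. Since $\partial_A\psi_{11}\ge0$ everywhere, $\psi_{11}$ has slope at least 1.

In each of these three cases, the increase of $J_0$ has slope 1 and is therefore compensated.

**Direction $e_{01}$.** Here $J_0$ never increases. So we need only consider points of the $\tau$-strip with $\alpha<C<\beta$, where $\psi_{11}$ has slope $-1$. If $B<\beta$, then (R1) applies. If $B>\delta$, then (R2) applies.

Otherwise $\beta<B<\delta$. The first three terms in the list are then positive, and each of the other four exceeds one of them:

$$-\sigma>\beta-C,\qquad\sigma+\delta-\alpha>\delta-B,\qquad\gamma-A>\beta-C,\qquad\gamma-\beta>\tau.$$

So $J_0=\min\{\beta-C,\ \delta-B,\ \tau\}$, which has slope $-1$. The term $-J_0$ cancels the decrease of $\psi_{11}$.

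Hence $\varphi_{11}$ is monotone, which completes the proof of Lemma 5. $\square$
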